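\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\yy}{\mathcal Y}
\newcommand{\MA}{\mathcal M}
\newcommand{\JJ}{\mathcal J}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Joint functionals of Dirichlet processes, the Markov--Krein identity
and finite-sample Wilks inequalities\thanks{AMS subject classifications.
Primary 62G15, 60E15; secondary 62F15, 60G57, 32U05.
Keywords and phrases. Dirichlet process, empirical likelihood, gamma process,
Markov--Krein identity, Monge--Amp\`ere measure, Wilks' theorem.}}
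\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov--Krein identity attaches a likelihood ratio to each positive linear
functional of a Dirichlet process. Maximizing this ratio over a
$d$-dimensional family gives an empirical likelihood statistic. We bound the
law of that statistic in terms of $d$ alone, both under sampling and under the
Dirichlet process. For independent integrable observations in $\R^d$, let $S$
be the log empirical likelihood ratio at the true mean, with multipliers
restricted to be admissible on the whole sample space. We prove that
$\E\,\e^{\beta S}\le(d+1)(4\e)^d(1-\beta)^{-d/2}$ for $1/2\le\beta<1$ and every
sample size. Apart from the factor $(d+1)(4\e)^d$, this is the value given by
Wilks' limit theorem. For $d$ functionals of a gamma process with any finite
shape, under the usual logarithmic moment condition, the best exponent is $d$
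in place of $d/2$, up to logarithmic factors. For the Dirichlet process it lies
between $d$ and $d+1/2$, in the same sense. Consequences include confidence and
credible regions with thresholds of order $d+\log(1/\delta)$, and a squared
Hellinger error of order $d/n$ for maximum likelihood in every correctly
specified $d$-dimensional affine family of densities. The proofs rest on one
mean value inequality for complex values of the multiplier.
\end{abstract}

\section{Introduction}

Let $\yy$ be a standard Borel space and let $\alpha=\theta H$, where $\theta>0$
and $H$ is a probability measure on $\yy$. Write $\mu$ for the gamma process
with shape $\alpha$, so that for $f\ge0$
\[
\E\,\e^{-\mu(f)}=\exp\Big\{-\int\log(1+f)\,d\alpha\Big\}.
\]
Its total mass $T$ is gamma distributed with shape $\theta$. The ratio
$P=\mu/T$ is the Dirichlet process of Ferguson (1973), and it is independent of
$T$. For a measurable $g:\yy\to\R^d$, the vectors $\mu(g)$ and $P(g)$ exist when
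\begin{equation}\label{logcond}
\int\log(1+|g|)\,d\alpha<\infty .
\end{equation}

The study of the law of $P(g)$ goes back to Cifarelli and Regazzini (1990). For
$d>1$ see Regazzini, Guglielmi and Di Nunno (2002) and Kerov and Tsilevich
(2004). Its basic tool is the Markov--Krein identity [see Diaconis and Kemperman
(1996)]. This says that, for $w>0$ with $\log w$ integrable, the variable
\[
L_w=P(w)^{-\theta}\exp\int\log w\,d\alpha
\]
has mean one. James (2003) expressed $\E\,P(w)^{-q}$, for every order $q>0$,
through his beta-gamma processes. With $q=\beta\theta$ this gives
$\E L_w^\beta$ for each fixed $w$.

These transforms determine the joint law of $d$ functionals. They do not readily
show where in $\R^d$ its mass lies, which is what one needs for a credible
region. For that purpose one has to control $L_w$ for all affine functions $w$
of $g$ at once. For a finite measure $a$ and $m\in\R^d$, put
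\begin{equation}\label{K}
K(m|a)=\sup\Big\{\int\log[1+s\cdot(g-m)]\,da:\ s\in\R^d,\
1+s\cdot(g-m)\ge0\text{ on }\yy\Big\}.
\end{equation}
Normalizing $P(w)=1$ shows that $\sup_wL_w=\exp K(P(g)|\alpha)$. So we ask what
becomes of the transform of order $q=\beta\theta$ when the supremum over $w$ is
placed inside the expectation. Can it be bounded in terms of $d$ and $\beta$
only?

The same question arises under sampling. Let $N_n=\sum_{j\le n}\delta_{Y_j}$.
Then $K(m|N_n)$ is the dual form of the log empirical likelihood ratio of Owen
(1990), in the version that uses knowledge of the sample space [see Honda and
Takemura (2010)]. Suppose the $g(Y_j)$ are iid with mean $m_0$ and non-singular
covariance, and $g$ is bounded. Then $2K(m_0|N_n)$ converges in law to
$\chi^2_d$, as in the theorem of Wilks (1938). The convergence is not uniform in
the distribution. How much of this conclusion holds for every $n$ and every
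distribution?

The restriction on $s$ in (\ref{K}) should be kept in mind. One may shrink $\yy$
to any set carrying the measures involved, and this can only increase $K$. If
$g$ ranges over all of $\R^d$, then $K\equiv0$ and our results are empty. Under
sampling some such limitation is forced by Bahadur and Savage (1956). The
results have content when $g$ takes values in a proper convex set, for instance
a convex body, an orthant or a cone of matrices.

\subsection{Preliminaries and outline}

The two questions concern one function. Put $w_s=1+s\cdot g$ and
$\Lambda=\{s\in\R^d:w_s\ge0\text{ on }\yy\}$. For finite measures $a,b$ define
\begin{equation}\label{ell}
\ell(s|a,b)=\int\log w_s\,da-\int(w_s-1)\,db,\qquad
S(a,b)=\sup_{s\in\Lambda}\ell(s|a,b).
\end{equation}
If $N$ is a Poisson process with mean $\alpha$, then $\ell(s|N,\alpha)$ is the
log likelihood ratio of the mean $w_s\alpha$. Exchanging the roles of the random
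and the fixed measure, $\ell(s|\alpha,\mu)$ is the log likelihood ratio of the
weighted gamma process $\mu/w_s$. Throughout the paper,
\[
\tfrac12\le\beta<1,\qquad\lambda=1-\beta .
\]

Our first result, Theorem \ref{sample}, applies when $N$ is a Poisson process or
the counting measure of independent observations, with finite mean measure
$\alpha$ and $\int|g|\,d\alpha<\infty$. It gives
\begin{equation}\label{intro1}
\E\,\e^{\beta S(N,\alpha)}\le(d+1)(4\e)^d\lambda^{-d/2}.
\end{equation}
For comparison, $\E\exp(\beta\chi^2_d/2)=\lambda^{-d/2}$. The second result,
Theorem \ref{gamma}, says that under (\ref{logcond}), with an absolute constant
$C$,
\begin{equation}\label{intro2}
\E\,\e^{\beta S(\alpha,\mu)}\le\Big(C\log\frac1\lambda\Big)^d\lambda^{-d},\qquad
\E\,\e^{\beta K(P(g)|\alpha)}\le\Big(C\log\frac1\lambda\Big)^{d+1}\lambda^{-d-1/2}.
\end{equation}
None of these bounds involves $n$, $\theta$, $H$ or $g$. The exponent $d/2$ in
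(\ref{intro1}) cannot be lowered, and a factor exponential in $d$ is necessary.
Neither exponent in (\ref{intro2}) can be taken below $d$.

We turn to earlier work. That $K$ governs the large deviations of $P(g)$ is
known from Ganesh and O'Connell (2000). Finite-sample tail bounds for a single
functional are given by Belomestny et al.\ (2023) and Perrault (2025).

Under sampling, the distribution-free bounds on $\PR\{K(m_0|N_n)>x\}$ known to
us for general $g$ are $\e^{-x}$ times a power of $n$. The factor is $\e(n+1)^d$
in the approach of Agrawal, Koolen and Juneja (2021). On a simplex, the universal
portfolios of Cover and Ordentlich (1996) give a factor of order $n^{d/2}$ [see
Orabona and Jun (2024) and Ryu and Wornell (2024)]. Bounds free of $n$ are known
in two special cases, where their constants are better than ours. For the full
multinomial model, Agrawal (2020) proved $\E\,\e^{\beta S}\le\lambda^{-d}$. For
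one non-negative variable, Zhu and Duchi (2026) proved the one-sided bound
$\e^{-x}$; they also report a concurrent proof by Ming et al. We know of no
earlier bound free of $n$ for general $g$ and $d$.

Our approach is a form of the method of mixtures, in which a maximal likelihood
is bounded by an integrated one. The difference is that we integrate over
$s\in\C^d$ and replace $w_s$ by $|w_s|$. The term $\int\log|w_s|\,da$ is then
plurisubharmonic, so averaging it over circles costs nothing. The cost of the
other term is paid by a determinant, which plays the part of Jeffreys' prior. We
compute the expected value of the integrand as in Lo and Weng (1989) and James
(2003). What remains is a volume, which pluripotential theory bounds. A related
use of complex variables, to lose only $C^d$ in a real problem, occurs in Nazarov
(2012).

Section 2 contains the mean value inequality and the general volume bound.
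Section 3 reduces the problem to finite spaces and estimates the two volumes we
need. The main theorems are in Section 4. Section 5 gives their statistical
consequences and the lower bounds.

\section{Some results for plurisubharmonic functions}

We write psh for plurisubharmonic, and $d\zeta$ or $ds$ for Lebesgue measure on
$\C^d$. For a continuous psh function $f$, let $\MA f=(dd^cf)^d$ be the
Monge--Amp\`ere measure of Bedford and Taylor (1982), with
$dd^c=(\ii/\pi)\partial\bar\partial$. Besides the elementary properties of psh
functions we use the following facts. For the first two see Klimek (1991,
Chapters 3 and 5). The third is the minimum principle of Kiselman (1978).

\begin{itemize}
\item[(P1)] $\MA f$ is a positive measure. On an open set it depends only on the
restriction of $f$ to that set. It is unchanged by adding a constant to $f$, and
it commutes with invertible complex linear changes of variable. If $f_1$ is also
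continuous and psh, then $\MA(f+f_1)\ge\MA f$. Where
$f(\zeta)=\sum_i\varphi_i(y_i\cdot\zeta)$ with $y_i\in\R^d$ and $\varphi_i$ of
class $C^2$,
\begin{equation}\label{MA}
\MA f=\frac{d!}{(2\pi)^d}\det\Big(\sum_i\Delta\varphi_i(y_i\cdot\zeta)\,
y_iy_i^{\top}\Big)\,d\zeta .
\end{equation}
\item[(P2)] If $f$ is continuous and psh on $\C^d$, and $f-h\log(1+|\zeta|)$ is
bounded for some $h>0$, then $\MA f(\C^d)=h^d$.
\item[(P3)] Let $I$ be an open interval. If $\Phi(\zeta,t)$ is psh on
$\C^d\times\{\re t\in I\}$ and does not depend on $\im t$, then
$\inf_t\Phi(\cdot,t)$ is psh or identically $-\infty$.
\end{itemize}

The next two propositions use the same construction. Call $F$ \emph{regular} if
it is continuous and psh on $\C^d$, satisfies $F(\e^{\ii\phi}\zeta)=F(\zeta)$,
and for each $\zeta\ne0$ the function $\tau\mapsto F(\e^\tau\zeta)$ is strictly
convex and superlinear at $+\infty$. Fix $h>0$ and put
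\[
F^h(\zeta)=\inf_{\tau\in\R}\,[F(\e^\tau\zeta)-h\tau].
\]
For $\zeta\ne0$ the bracket tends to $+\infty$ as $\tau\to\pm\infty$. Hence it
has a unique minimizer $\tau(\zeta)$, which depends continuously on $\zeta$. For
complex $t\ne0$,
\begin{equation}\label{homog}
\tau(t\zeta)=\tau(\zeta)-\log|t|,\qquad F^h(t\zeta)=F^h(\zeta)+h\log|t| .
\end{equation}
By (P3), $F^h$ is psh. It is continuous away from the origin, and
$F^h-h\log|\zeta|$ is bounded there. The set $O=\{0\}\cup\{\tau>0\}$ is open and
bounded, and $F^h=F$ on its boundary.

The first proposition is an estimate in the spirit of Chern, Levine and
Nirenberg (1969).

\begin{prop}\label{upper}
Let $f$ be continuous and psh on $\C^d$, and put
$G(\zeta)=\max_{|t|=\e}f(t\zeta)-f(\zeta)$. Then for all $h,c>0$,
\[
\MA f(\{G<h\})\le h^d,\qquad\int\e^{-cG}\,\MA f\le d!\,c^{-d}.
\]
\end{prop}

\begin{proof}
Adding $\delta|\zeta|^2$ to $f$ increases $\MA f$ and adds
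$\delta(\e^2-1)|\zeta|^2$ to $G$. By monotone convergence as $\delta\downarrow0$,
it suffices to prove the first bound after this addition. The function
$F(\zeta)=\max_{|t|=1}f(t\zeta)$ is then regular, by the three circles theorem.

Define $\tilde f=\max(f,F^h)$ on $O$ and $\tilde f=F^h$ elsewhere. Since
$F^h=F\ge f$ on $\partial O$, the function $\tilde f$ is continuous and psh. By
(P2), $\MA\tilde f$ has total mass $h^d$. If $G(\zeta)<h$ and $\zeta\ne0$, then
\[
F^h(\zeta)\le F(\e\zeta)-h<f(\zeta)\le F(\zeta).
\]
So the bracket defining $F^h$ is smaller at $\tau=1$ than at $\tau=0$, which
gives $\tau(\zeta)>0$. It follows that $\tilde f=f$ on the open set $\{G<h\}$,
and this proves the first bound. The second follows from $G\ge0$ and
$\e^{-cG}=\int_0^\infty c\e^{-ch}1\{G<h\}\,dh$.
\end{proof}

From now on $y_1,\dots,y_k\in\R^d$ span $\R^d$. The next identity is a simple
case of the formula of Duistermaat and Heckman (1982).

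\begin{prop}\label{DH}
Let $b_i,w_i>0$ and $R_i(\zeta)=(w_i^2+|y_i\cdot\zeta|^2)^{1/2}$. Then
\[
\int_{\C^d}\exp\Big\{-\sum_ib_i(R_i-w_i)\Big\}
\det\Big(\sum_i\frac{b_i}{R_i}y_iy_i^\top\Big)\frac{d\zeta}{(2\pi)^d}=1 .
\]
\end{prop}

\begin{proof}
Put $\varphi_i(z)=\int_0^{|z|}[(w_i^2+t^2)^{1/2}-w_i]\,dt/t$. This is smooth,
and $\Delta\varphi_i(z)=(w_i^2+|z|^2)^{-1/2}$. The function
$F=\sum_ib_i\varphi_i(y_i\cdot\zeta)$ is regular, and
\[
V(\zeta):=\frac{d}{d\tau}F(\e^\tau\zeta)\Big|_{\tau=0}=\sum_ib_i(R_i-w_i).
\]
Let $\tilde F(\zeta)=\inf_{\tau<0}[F(\e^\tau\zeta)-h\tau]$. It equals $F$ on
$\{V\le h\}$ and $F^h$ on $A=\{V>h\}$. Thus it is continuous, and by (P3) it is
psh. By (P2), $\MA\tilde F$ has total mass $h^d$.

By (\ref{homog}), the sets $2^jA$, $j\ge0$, all have the same
$\MA\tilde F$-measure. They decrease to the empty set, so that measure is zero.
The hypersurface $\{V=h\}$ has no mass either. Indeed, $\tau(\zeta)$ is smooth
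by the implicit function theorem, and $F$ and $F^h$ agree there to first order.
So $\tilde F$ has locally bounded second derivatives, and $\MA\tilde F$, as the
weak limit of the Monge--Amp\`ere measures of mollifications of $\tilde F$, is
absolutely continuous. Therefore $\MA F(\{V<h\})=h^d$ for every $h>0$. This gives
$\int\e^{-V}\MA F=d!$, which by (\ref{MA}) is the assertion.
\end{proof}

\subsection{A mean value inequality}

For $s\in\C^d$ and $b=(b_1,\dots,b_k)$ with $b_i>0$, write
\[
\omega_i(s)=1+y_i\cdot s,\qquad
\JJ(ds|b)=\det\Big(\sum_i\frac{b_i}{|\omega_i(s)|}y_iy_i^\top\Big)\frac{ds}{(2\pi)^d}.
\]
The next result is the main tool of the paper. With $|\omega_i|^2$ in place of
$|\omega_i|$, its analogue is the familiar pointwise estimate in Fock space.

\begin{prop}\label{mean}
Let $v$ be psh on $\C^d$, and let $s_0\in\R^d$ satisfy $\omega_i(s_0)>0$ for all
$i$. Then
\[
\exp\Big\{v(s_0)-\sum_ib_i\omega_i(s_0)\Big\}\le
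\int_{\C^d}\exp\Big\{v(s)-\sum_ib_i|\omega_i(s)|\Big\}\JJ(ds|b).
\]
\end{prop}

\begin{proof}
We may assume $v(s_0)>-\infty$. Put $w_i=\omega_i(s_0)$, and let $R_i$ be as in
Proposition \ref{DH}. Write the right side as $(2\pi)^{-d}\int\e^{J(s)}ds$. For
$\zeta\in\C^d$, let $\langle\cdot\rangle$ denote the average over the circle
$s=s_0+\e^{\ii\phi}\zeta$. For almost every $\zeta$, no $\omega_i$ vanishes on
this circle. Rotation invariance of $d\zeta$ and Jensen's inequality give
\[
\int\e^{J}ds=\int\langle\e^J\rangle\,d\zeta\ge\int\e^{\langle J\rangle}d\zeta .
\]
We have $\langle v\rangle\ge v(s_0)$. Since $\langle|\omega_i|^2\rangle=R_i^2$,
we also have $\langle|\omega_i|\rangle\le R_i$ and
$\langle\log|\omega_i|\rangle\le\log R_i$. The Cauchy--Binet formula reads
\begin{equation}\label{CB}
\det\Big(\sum_ic_iy_iy_i^\top\Big)=\sum_{|B|=d}\det(y_i:i\in B)^2\prod_{i\in B}c_i .
\end{equation}
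It shows that the logarithm of this determinant is a convex non-decreasing
function of $(\log c_1,\dots,\log c_k)$. Applying Jensen's inequality once more,
\[
\langle J\rangle\ge v(s_0)-\sum_ib_iR_i+\log\det\Big(\sum_i\frac{b_i}{R_i}y_iy_i^\top\Big).
\]
Proposition \ref{DH} completes the proof.
\end{proof}

\section{Properties of the Poisson and gamma likelihoods}

Define the squared Hellinger distance $D(s)=\int(\sqrt{w_s}-1)^2d\alpha$. We
first show that it is enough to treat $g$ with finitely many values. Choose such
functions $g_p$, with $g_p=0$ on $\{|g|>p\}$ and $|g_p-g|\le1/p$ elsewhere. Let
$\ell_p,D_p,\Lambda_p$ be defined from $g_p$.

\begin{prop}\label{reduce}
Let $a,b$ be finite measures with $\int\log(1+|g|)\,da<\infty$ and
$\int|g|\,db<\infty$. Let $c\ge0$. Assume $\int|g|\,d\alpha<\infty$ if $c>0$, and
omit the terms in $D$ and $D_p$ if $c=0$. Then
\[
\sup_{s\in\Lambda}[\ell(s|a,b)+cD(s)]\le
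\liminf_{p\to\infty}\sup_{s\in\Lambda_p}[\ell_p(s|a,b)+cD_p(s)],
\]
and the supremum on the left may be restricted to $\bigcup_{0<t<1}t\Lambda$.
\end{prop}

\begin{proof}
By concavity $\ell(ts|a,b)\ge t\ell(s|a,b)$, and $D(ts)\to D(s)$ as $t\uparrow1$.
This proves the last statement. If $s\in t\Lambda$, then $w_s\ge1-t$, so
$1+s\cdot g_p\ge(1-t)/2$ for large $p$. Since $|g_p|\le|g|+1$, dominated
convergence gives $\ell_p(s|a,b)\to\ell(s|a,b)$ and $D_p(s)\to D(s)$.
\end{proof}

These suprema are measurable, because they can be taken over a countable dense
subset of the relative interior of $\Lambda$.

For the rest of this section fix masses $a_1,\dots,a_k>0$. For
$\omega=1+x\in\C$ write
\[
r=|\omega|,\qquad\rho=|x|,\qquad u=|\omega|-\re\omega\ge0 .
\]
These quantities are linked by
\begin{equation}\label{link}
\rho^2=(r-1)^2+2u .
\end{equation}
A subscript $i$ means evaluation at $\omega=\omega_i(s)$. Let $\kappa$ be the
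convex function with $\kappa(\rho)=\rho^2/2$ for $\rho\le2$ and
$\kappa(\rho)=2\rho-2$ for $\rho\ge2$. Put
\[
U(s)=\sum_ia_iu_i,\qquad Q(s)=\sum_ia_i\kappa(\rho_i).
\]
Both functions are convex on $\C^d$, hence psh. The function $U$ vanishes
exactly when every $\omega_i$ is real and non-negative.

\begin{prop}\label{vol1}
The following hold.
\begin{enumerate}
\item[(i)] $u\le\kappa(\rho)\le u+4(\sqrt r-1)^2$. For real $\omega\ge0$, also
$(\sqrt\omega-1)^2\le2\kappa(\rho)$.
\item[(ii)] For every $c>0$,
\[
\int_{\C^d}\e^{-U-cQ/4}\,\JJ(ds|2a)\le(d+1)(4\e)^dc^{-d/2}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) By (\ref{link}), $u\le\rho^2/2$. If $\rho\ge2$, then $r-1\ge\rho-2\ge0$, and
(\ref{link}) gives $u\le2\rho-2$. Thus $u\le\kappa(\rho)$.

Since $\kappa'(t)\le t$, (\ref{link}) also gives
$\kappa(\rho)\le\kappa(|r-1|)+u$. For $r\le3$ we have
$\kappa(|r-1|)=\frac12(\sqrt r+1)^2(\sqrt r-1)^2\le4(\sqrt r-1)^2$. For $r\ge3$ we
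have $4(\sqrt r-1)^2-\kappa(r-1)=2(\sqrt r-2)^2\ge0$. Finally, for $\omega\ge0$,
$(\sqrt\omega-1)^2\le\min(\rho^2,\rho)\le2\kappa(\rho)$.

(ii) The main point is that $\sqrt U$ is psh. We have
$u=2(\im\sqrt\omega)^2$. The function $|\im\sqrt\omega|$ is continuous, vanishes
on $[0,\infty)$, and is positive and harmonic elsewhere. Hence it is subharmonic.
The continuous function $\sqrt U$ is the supremum of
$\sum_ic_i\sqrt{2a_i}\,|\im\sqrt{\omega_i}|$ over $c_i\ge0$ with
$\sum c_i^2\le1$, so it is psh.

Fix $p,h>0$. Let $\chi(t)=t^2$ for $0\le t\le\sqrt p$ and
$\chi(t)=2\sqrt p\,t-p$ for larger $t$. This function is convex and increasing,
so $f=\chi(\sqrt U)$ is psh. It equals $U$ on $\{U<p\}$, and by (i),
$0\le f\le2\sqrt{pU}\le2\sqrt{pQ}$. Since $\kappa(\e\rho)\le\e^2\kappa(\rho)$, the
function $G$ of Proposition \ref{upper} satisfies $G\le2\e\sqrt{pQ}$. Therefore
\[
\MA U(\{U<p,\ Q<h\})\le(2\e)^d(ph)^{d/2}.
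\]
Replace $h$ by $4h/c$ and integrate against $\e^{-p-h}dp\,dh$. This gives
\[
\int\e^{-U-cQ/4}\,\MA U\le(4\e)^dc^{-d/2}\,\Gamma(1+d/2)^2 .
\]
Off the hyperplanes $\{\omega_i=0\}$, (\ref{MA}) and $\Delta|\omega|=1/|\omega|$
show that $\JJ(ds|2a)=2^d\MA U/d!$. It remains to note that
\[
\frac{\Gamma(1+d/2)^2}{d!}=(d+1)\int_0^1[t(1-t)]^{d/2}dt\le(d+1)2^{-d}.\qedhere
\]
\end{proof}

The second volume is needed for the gamma process. Put
\[
\psi(x)=\log\Big(1+\frac{\rho^2}{4r}\Big),\qquad
\Psi(s)=\sum_ia_i\psi(y_i\cdot s).
\]

\begin{prop}\label{vol2}
There is an absolute constant $C_0$ such that, for $0<\epsilon\le1$, $c>0$ and
$L=\log(1+1/\epsilon)$,
\[
\int_{\C^d}\e^{-c\Psi}\det\Big(\sum_i\frac{a_i}{r_i(\epsilon+r_i)}y_iy_i^\top\Big)
\frac{ds}{(2\pi)^d}\le\Big(\frac{C_0L}{c}\Big)^d .
\]
\end{prop}

\begin{proof}
Put $W(r)=\int_0^r\log(1+t/\epsilon)\,dt/t$ and
\[
\varphi(x)=W(|1+x|)-W(1)+L\log\frac{1+|1-x|^2}{2}.
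\]
The function $W$ is increasing, and convex in $\log r$. So both non-constant
terms of $\varphi$ are continuous and subharmonic, and
$\Delta\varphi\ge1/(r(\epsilon+r))$ for $r>0$. Since $W'(1)=L$, both $\varphi$ and
its gradient vanish at $x=0$. We claim that
\begin{equation}\label{claim}
\varphi(tx)-\varphi(x)\le C_0L\,\psi(x)\qquad\text{for }|t|=\e .
\end{equation}
This is trivial when $r=0$. Below, $C'$ and $c'$ are positive absolute constants
that may change from line to line, and we use $L\ge\log2$.

Suppose $\rho\le1/6$, so that $|tx|\le1/2$. On the disc $|x|\le1/2$ the second
derivatives of $\varphi$ are bounded by $C'L$. Hence the left side of
(\ref{claim}) is at most $C'L\rho^2$, while $\psi(x)\ge c'\rho^2$.

Suppose $\rho>1/6$. In passing from $x$ to $tx$, the last term of $\varphi$
increases by at most
\[
L\log\frac{1+(1+\e\rho)^2}{1+(1-\rho)^2}\le C'L .
\]
The first term increases by at most
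\[
W(1+\e\rho)-W(r)\le[L+\log(1+\e\rho)]\log\frac{1+\e\rho}{r}.
\]
If $1/6<\rho\le2$, the total is at most $C'L[1+\log^+(1/r)]$. In this range
$r\le3$, so $\psi\ge\log(1+1/(144r))\ge c'[1+\log^+(1/r)]$. If $\rho>2$, then
$\rho/2\le r\le3\rho/2$. The total is then at most $C'L\log\rho$, and
$\psi\ge\log(1+\rho/6)\ge c'\log\rho$. This proves (\ref{claim}).

Now take $f(s)=\sum_ia_i\varphi(y_i\cdot s)$ in Proposition \ref{upper}. By
(\ref{claim}), $G\le C_0L\Psi$. By (\ref{MA}), the integral to be estimated is at
most
\[
\frac1{d!}\int\e^{-cG/(C_0L)}\,\MA f\le\Big(\frac{C_0L}c\Big)^d.\qedhere
\]
\end{proof}

\section{Wilks inequalities for samples, gamma processes and Dirichlet processes}

We call a finite point process $N$ on $\yy$ \emph{sub-Poisson} with respect to a
finite measure $\alpha$ if, for every simple function $f\ge0$,
\begin{equation}\label{subP}
\E\exp\int\log f\,dN\le\exp\int(f-1)\,d\alpha .
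\end{equation}
A Poisson process with mean $\alpha$ satisfies this with equality. For
independent $Y_j$, the process $N_n=\sum_{j\le n}\delta_{Y_j}$ satisfies it with
$\alpha$ the sum of their laws, because $t\le\e^{t-1}$. Under (\ref{subP}), $N$
almost surely gives no mass to a given $\alpha$-null set.

\begin{thm}\label{sample}
Let $1/2\le\beta<1$ and $\lambda=1-\beta$. In (i) and (ii), let $N$ be
sub-Poisson with respect to $\alpha$, and let $g:\yy\to\R^d$ satisfy
$\int|g|\,d\alpha<\infty$.
\begin{enumerate}
\item[(i)] For $0\le\eta<1$,
\[
\E\sup_{s\in\Lambda}\exp\Big\{\beta\ell(s|N,\alpha)+\frac{\eta\lambda}8D(s)\Big\}
\le\frac{(d+1)(4\e)^d}{[(1-\eta)\lambda]^{d/2}} .
\]
In particular (\ref{intro1}) holds.
\item[(ii)] For $x\ge d$,
\[
\PR\{S(N,\alpha)\ge x\}\le(d+1)\Big(\frac{32\e^3x}{d}\Big)^{d/2}\e^{-x}.
\]
\item[(iii)] Let $Y_1,Y_2,\dots$ be iid with law $P_0$, and let
$P_0(|g|)<\infty$. For every integer $n_0\ge1$ and every $x>0$,
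\[
\PR\Big\{\max_{n_0/2\le n\le n_0}S(N_n,nP_0)>x\Big\}\le
(d+1)(4\e)^d(2/\lambda)^{d/2}\e^{-\beta x}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
In (iii) put $\alpha=n_0P_0$. By Proposition \ref{reduce} and Fatou's lemma, we
may assume that $g$ has finitely many values. Let $y_1,\dots,y_k$ be the
non-zero values with $a_i=\alpha\{g=y_i\}>0$, and write $N^i=N\{g=y_i\}$. The
bounds in (i) and (iii) increase with $d$, so we may assume that the $y_i$ span
$\R^d$. It suffices to consider real $s_0$ with all $\omega_i(s_0)>0$.

For $0<t\le1$ consider the psh function
\[
v_t(s)=\beta\sum_iN^i\log r_i-\beta t\sum_ia_i(\re\omega_i-1)+2\sum_ia_i\re\omega_i .
\]
At $s_0$, the difference $v_t-2\sum_ia_ir_i$ equals $\beta\ell(s_0|N,t\alpha)$.
At a general point it equals
\[
\log M_t(s)+t\sum_ia_i\big[\beta u_i-(\beta r_i+\lambda-r_i^\beta)\big]-2U(s),
\]
where
\[
M_t(s)=\exp\Big\{\beta\sum_iN^i\log r_i-t\sum_ia_i(r_i^\beta-1)\Big\}.
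\]
The inequality of the means gives $r^\beta\le(\beta-\lambda)r+2\lambda\sqrt r$.
Equivalently, $\beta r+\lambda-r^\beta\ge\lambda(\sqrt r-1)^2$. Also
$2-t\beta\ge1+t\lambda$. With Proposition \ref{vol1}(i) we obtain
\begin{equation}\label{key}
v_t-2\sum_ia_ir_i\le\log M_t-U-t\lambda\sum_ia_i\big[u_i+(\sqrt{r_i}-1)^2\big]
\le\log M_t-U-\frac{t\lambda}4Q .
\end{equation}

For (i), apply Proposition \ref{mean} with $b=2a$ and $v=v_1+\eta\lambda Q/4$. By
Proposition \ref{vol1}(i), $Q(s_0)\ge D(s_0)/2$. So by (\ref{key}) the supremum
in (i) is at most
\[
\int M_1(s)\,\e^{-U-(1-\eta)\lambda Q/4}\,\JJ(ds|2a).
\]
By (\ref{subP}), $\E M_1(s)\le1$. Tonelli's theorem and Proposition
\ref{vol1}(ii) give (i). Statement (ii) is Markov's inequality applied to (i),
with $\eta=0$ and $\lambda=d/(2x)$.

For (iii), take $N=N_n$ and $t=n/n_0$, and write $M^{(n)}$ for the corresponding
$M_t$. For each $s$, the sequence $M^{(n)}(s)$, $0\le n\le n_0$, is a
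non-negative supermartingale starting at one. Hence
\[
Z_n=\int M^{(n)}(s)\,\e^{-U-\lambda Q/8}\,\JJ(ds|2a)
\]
is a non-negative supermartingale. Proposition \ref{vol1}(ii) gives
$Z_0\le(d+1)(4\e)^d(2/\lambda)^{d/2}$. For $t\ge1/2$, Proposition \ref{mean} with
$v=v_t$ and (\ref{key}) give $\exp\{\beta S(N_n,nP_0)\}\le Z_n$. The maximal
inequality for non-negative supermartingales completes the proof.
\end{proof}

We now let the other measure in (\ref{ell}) be random. The mixing measure $\JJ$
then depends on the process. This causes no difficulty, since by (\ref{CB}) it is
affine in each mass.

\begin{thm}\label{gamma}
There is an absolute constant $C$ with the following property. Let $\mu$ and $P$
be the gamma and Dirichlet processes with a finite non-null shape $\alpha$. Let
$g:\yy\to\R^d$ satisfy (\ref{logcond}), and let $1/2\le\beta<1$ and
$\lambda=1-\beta$. Then
\begin{enumerate}
\item[(i)] $\E\,\e^{\beta S(\alpha,\mu)}\le[C\log(1/\lambda)]^d\lambda^{-d}$;
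\item[(ii)] for $x\ge2d$,
\[
\PR\{S(\alpha,\mu)\ge x\}\le\Big(C\e\,\frac xd\log\frac xd\Big)^d\e^{-x};
\]
\item[(iii)] $\E\,\e^{\beta K(P(g)|\alpha)}\le[C\log(1/\lambda)]^{d+1}\lambda^{-d-1/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
Under (\ref{logcond}), $\mu(|g|)$ is almost surely finite. So for (i) we may make
the same reductions as in the previous proof. The masses
$\gamma_i=\mu\{g=y_i\}$ are then independent gamma variables with shapes $a_i$.
Apply Proposition \ref{mean} with $b=\gamma$ and
\[
v(s)=\beta\sum_ia_i\log r_i+\sum_i\gamma_i(\lambda\re\omega_i+\beta).
\]
The left side of that proposition is $\exp\{\beta\ell(s_0|\alpha,\mu)\}$. With
$z_i=\beta r_i+\lambda(1+u_i)>0$, we obtain
\[
\e^{\beta S(\alpha,\mu)}\le\int\prod_ir_i^{\beta a_i}\e^{-\gamma_i(z_i-1)}\,\JJ(ds|\gamma).
\]
For $z>0$ we have $\E\,\e^{-\gamma_i(z-1)}=z^{-a_i}$ and
$\E\,\gamma_i\e^{-\gamma_i(z-1)}=a_iz^{-a_i-1}$. Expanding the determinant by
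(\ref{CB}) therefore gives
\begin{equation}\label{Egamma}
\E\,\e^{\beta S(\alpha,\mu)}\le\int\prod_i\Big(\frac{r_i^\beta}{z_i}\Big)^{a_i}
\det\Big(\sum_i\frac{a_i}{r_iz_i}y_iy_i^\top\Big)\frac{ds}{(2\pi)^d}.
\end{equation}
The function $\lambda\mapsto\log[(1-\lambda)r+\lambda(1+u)]-(1-\lambda)\log r$ is
concave and vanishes at zero. Compare it with its value at $1/2$, and then use
(\ref{link}). This gives
\[
\log\frac{z}{r^\beta}\ge\lambda\log\frac{(r+1+u)^2}{4r}
\ge\lambda\log\frac{(r+1)^2+2u}{4r}=\lambda\psi(x).
\]
So the product in (\ref{Egamma}) is at most $\e^{-\lambda\Psi}$. Moreover
$z_i\ge\beta(\epsilon+r_i)$, where $\epsilon=\lambda/\beta\le1$ and
$\log(1+1/\epsilon)=\log(1/\lambda)$. Proposition \ref{vol2} gives (i) with
$C=\max(1,2C_0)$. Statement (ii) follows from Markov's inequality with
$\lambda=d/x$.

For (iii), let $S^*$ be the statistic $S(\alpha,\mu)$ of the $d+1$ functions
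$(1,g)$. Let $s$ be admissible in (\ref{K}) at $m=P(g)$. The function
$w=(\theta/T)[1+s\cdot(g-P(g))]$ is then admissible for $S^*$, and
$\mu(w)=\theta$. Hence
\begin{equation}\label{split}
S^*\ge K(P(g)|\alpha)+A_\theta(T),\qquad A_\theta(t)=t-\theta-\theta\log(t/\theta).
\end{equation}
The law of $T$ is $c(\theta)\e^{-A_\theta(t)}dt/t$, where
$c(\theta)=\theta^\theta\e^{-\theta}/\Gamma(\theta)$. Since
$\lambda A_\theta(t)=A_{\lambda\theta}(\lambda t)$,
\begin{equation}\label{cratio}
\E\,\e^{\beta A_\theta(T)}=c(\theta)/c(\lambda\theta).
\end{equation}
The classical inequality $\log\theta-\Gamma'(\theta)/\Gamma(\theta)>1/(2\theta)$
[see Alzer (1997)] says that $c(\theta)/\sqrt\theta$ is increasing. So
(\ref{cratio}) is at least $\lambda^{-1/2}$. The two terms on the right of
(\ref{split}) are independent, because $P$ and $T$ are. Statement (iii) now
follows from (i) in dimension $d+1$.
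\end{proof}

\begin{rem}
Suppose $\yy$ is reduced so that $g$ takes values in the support of
$\alpha\circ g^{-1}$. Then $S(\alpha,\mu)=I(\mu(g))$, where $I$ is the Cram\'er
transform of $\mu(g)$. Statement (ii) thus bounds $\PR\{\mu(g)\in B\}$ for every
Borel set $B$ with $x=\inf_BI\ge2d$. Unlike Chernoff's bound, it does not require
$B$ to be convex.
\end{rem}

\section{What do the inequalities give?}

We begin with regions for a vector of means.

\begin{cor}\label{regions}
Let $Y_1,Y_2,\dots$ be independent, let $g:\yy\to\R^d$ satisfy
$\E|g(Y_j)|<\infty$, and let $m_0=n^{-1}\sum_{j\le n}\E g(Y_j)$. Let
$0<\delta<1$.
\begin{enumerate}
\item[(i)] For every $n$, with probability at least $1-\delta$,
\[
K(m_0|N_n)\le7d+2\log(1/\delta).
\]
\item[(ii)] If the $Y_j$ are iid, then with probability at least $1-\delta$,
simultaneously for all $n\ge1$,
\[
K(m_0|N_n)\le8d+2\log(1/\delta)+4\log(2+\log_2n).
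\]
\item[(iii)] Let the shape $\theta H$ of a Dirichlet prior satisfy
(\ref{logcond}). We allow $\theta=0$, which is the Bayesian bootstrap. For a
suitable absolute constant $C_1$, put
\[
B_n=\{m:K(m|\theta H+N_n)\le C_1d+2\log(1/\delta)\}.
\]
For every sample, the posterior probability that $P(g)\in B_n$ is at least
$1-\delta$. The sampling probability that $m_0\in B_n$ is at least
$1-\delta\exp\{K(m_0|\theta H)/2\}$.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem \ref{sample} to $g-m_0$. The linear term in (\ref{ell}) vanishes,
so $S=K(m_0|N_n)$. Take $\beta=1/2$ and $\eta=0$. Since $d+1\le2^d$, we get
$\E\,\e^{S/2}\le(8\sqrt2\,\e)^d\le\e^{7d/2}$. This gives (i).

For (ii), use Theorem \ref{sample}(iii) with $\beta=1/2$ and $n_0=2^j$, $j\ge1$.
Its constant is at most $(16\e)^d\le\e^{4d}$. At
$x=8d+2\log(1/\delta)+4\log(j+1)$ the probability is therefore at most
$\delta/(j+1)^2$, and these bounds sum to less than $\delta$. Each $n$ lies in a
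block with $j\le1+\log_2n$.

For (iii), the posterior is the Dirichlet process with shape $\theta H+N_n$. The
first claim is Theorem \ref{gamma}(iii) with $\beta=1/2$, together with Markov's
inequality. For the second, take $C_1\ge7$, note that
$K(m_0|\theta H+N_n)\le K(m_0|\theta H)+K(m_0|N_n)$, and use the moment bound
from (i).
\end{proof}

Thus for the Bayesian bootstrap a single region is both a credible region and a
confidence region of level $1-\delta$, at every sample size. At a fixed $n$, the
term of order $d\log n$ in the general bounds of Section 1.1 is replaced by one
of order $d$. Uniformly in $n$, it is replaced by one of order $d+\log\log n$.

Theorem \ref{sample} also applies to parametric likelihoods that are affine in
the parameter. The main example is a mixture of $d+1$ known densities with
unknown weights.

\begin{cor}\label{mixture}
Let $\mathcal F$ be a set of probability densities, with respect to a measure
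$\nu$, contained in a $d$-dimensional affine space of functions. Let
$Y_1,\dots,Y_n$ be iid with density $p_0\in\mathcal F$.
\begin{enumerate}
\item[(i)] The statistic $\sup_{p\in\mathcal F}\sum_j\log[p(Y_j)/p_0(Y_j)]$ obeys
the bounds in (\ref{intro1}) and in Theorem \ref{sample}(ii).
\item[(ii)] With probability at least $1-\delta$, every $p\in\mathcal F$ whose
likelihood is at least that of $p_0$ satisfies
\[
\int(\sqrt p-\sqrt{p_0})^2d\nu\le\frac{128d+32\log(1/\delta)}n .
\]
In particular this holds for any maximum likelihood estimator.
\end{enumerate}
\end{cor}

\begin{proof}
Write $p=p_0+s\cdot f$, where the coordinates of $f$ are differences of members
of $\mathcal F$. On $\yy=\{p_0>0\}$ take $g=f/p_0$ and $d\alpha=np_0\,d\nu$. Then
$g$ is integrable and $w_s=p/p_0\ge0$. With $\sigma=\int_{p_0=0}p\,d\nu\ge0$,
\[
\ell(s|N_n,\alpha)=\sum_j\log\frac{p(Y_j)}{p_0(Y_j)}+n\sigma,\qquad
n\int(\sqrt p-\sqrt{p_0})^2d\nu=D(s)+n\sigma .
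\]
The first identity gives (i). For $p$ as in (ii), the two identities show that
\[
\frac12\ell(s|N_n,\alpha)+\frac1{32}D(s)\ge\frac n{32}\int(\sqrt p-\sqrt{p_0})^2d\nu .
\]
Now apply Markov's inequality to Theorem \ref{sample}(i) with $\beta=\eta=1/2$,
where the bound is at most $\e^{4d}$.
\end{proof}

No bound on the density ratios is needed here, the Fisher information may be
infinite, and $p_0$ may lie on the boundary of $\mathcal F$. In this generality,
arguments based on the Vapnik--Chervonenkis dimension, such as those of Baraud
and Birg\'e (2018), carry an additional factor $\log(n/d)$. Their results also
cover misspecified models, which ours do not.

The last result shows how far the exponents can be improved.

\begin{prop}\label{sharp}
Fix $d$ and $1/2\le\beta<1$.
\begin{enumerate}
\item[(i)] The supremum of $\E\,\e^{\beta S(N_n,\alpha)}$ over iid models is at
least $\lambda^{-d/2}$. For independent observations and $\beta=1/2$, the ratio
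of this expectation to $\lambda^{-d/2}$ can equal $(9/8)^{d/2}$.
\item[(ii)] The suprema of $\E\,\e^{\beta S(\alpha,\mu)}$ and of
$\E\,\e^{\beta K(P(g)|\alpha)}$, over all $\yy$, $\alpha$ and $g$, are both at
least $\lambda^{-d}$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) In the multinomial model with $d+1$ cells of positive probability, $2S$
converges in law to $\chi^2_d$. The first claim follows by Fatou's lemma. For the
second, let $e_1,\dots,e_d$ be the standard basis, let
$\yy=\{\pm e_1,\dots,\pm e_d\}$, and let $g$ be the identity. For each $i$ take
two observations uniform on $\{\pm e_i\}$. Then $S$ is a sum of $d$ independent
terms, each equal to $0$ or $2\log2$ with equal probability. Hence
$\E\,\e^{S/2}=(3/2)^d$.

(ii) Let $\yy=\{e_1,\dots,e_d\}$, let $g$ be the identity, and give each point
mass $a$. Then $S=\sum_iA_a(\gamma_i)$. By (\ref{cratio}),
$\E\,\e^{\beta S}=[c(a)/c(\lambda a)]^d$. Since $c(a)\sim a$ as $a\downarrow0$,
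this tends to $\lambda^{-d}$.

Now add the point $0$ to $\yy$, also with mass $a$, so that $\theta=(d+1)a$. Every
positive function on $\yy$ is a positive multiple of some $1+s\cdot(g-P(g))$, and
the best multiple is $\theta/T$. So (\ref{split}) is an equality. Moreover $S^*$
is a sum of $d+1$ independent terms $A_a(\gamma_i)$. By the independence of $P$
and $T$,
\[
\E\,\e^{\beta K(P(g)|\alpha)}=\Big[\frac{c(a)}{c(\lambda a)}\Big]^{d+1}
\frac{c(\lambda\theta)}{c(\theta)}\longrightarrow\lambda^{-d}
\qquad(a\downarrow0).\qedhere
\]
\end{proof}

\section{Closing remarks}

The two theorems come from the same inequality, and yet they count degrees of
freedom differently. Under sampling the mixing measure is fixed. Its potential
$U$ has a plurisubharmonic square root, and this yields the $d$ degrees of
freedom of Wilks' theorem. For the gamma process the mixing measure is random.
Its expected value gives equal weight to all large scales of $w_s$, and the count
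doubles. Proposition \ref{sharp} shows that this doubling is not a defect of the
proof.

Some questions remain open. We do not know whether the logarithms in Theorem
\ref{gamma} can be removed, or whether the exponent $d+1/2$ can be replaced by
$d$. The examples suggest the exact bound
$\E\,\e^{\beta K(P(g)|\alpha)}\le(1-\beta)^{-d}$, but we have not proved it. The
numerical constants have not been optimized, and the regions of Corollary
\ref{regions} are conservative in regular problems.

The gamma law entered only through the expected value in (\ref{Egamma}). For any
completely random measure, that expectation can be written in terms of the
Laplace exponent and its first derivative. It would be of interest to carry out
the corresponding volume estimate for other normalized random measures.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
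\item Agrawal, R. (2020). Finite-sample concentration of the multinomial in
relative entropy. \emph{IEEE Trans. Inform. Theory} \textbf{66} 6297--6302.
\item Agrawal, S., Koolen, W. M. and Juneja, S. (2021). Optimal best-arm
identification methods for tail-risk measures. \emph{Adv. Neural Inf. Process.
Syst.} \textbf{34}.
\item Alzer, H. (1997). On some inequalities for the gamma and psi functions.
\emph{Math. Comp.} \textbf{66} 373--389.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain
statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}
\textbf{27} 1115--1122.
\item Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory
and applications. \emph{Ann. Statist.} \textbf{46} 3767--3804.
\item Bedford, E. and Taylor, B. A. (1982). A new capacity for plurisubharmonic
functions. \emph{Acta Math.} \textbf{149} 1--40.
\item Belomestny, D., M\'enard, P., Naumov, A., Tiapkin, D. and Valko, M. (2023).
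Sharp deviations bounds for Dirichlet weighted sums with application to analysis
of Bayesian algorithms. arXiv:2304.03056.
\item Chern, S. S., Levine, H. I. and Nirenberg, L. (1969). Intrinsic norms on a
complex manifold. In \emph{Global Analysis (Papers in Honor of K. Kodaira)}
119--139. Univ. Tokyo Press.
\item Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means
of a Dirichlet process. \emph{Ann. Statist.} \textbf{18} 429--442.
\item Cover, T. M. and Ordentlich, E. (1996). Universal portfolios with side
information. \emph{IEEE Trans. Inform. Theory} \textbf{42} 348--363.
\item Diaconis, P. and Kemperman, J. (1996). Some new tools for Dirichlet priors.
In \emph{Bayesian Statistics 5} 97--106. Oxford Univ. Press.
\item Duistermaat, J. J. and Heckman, G. J. (1982). On the variation in the
cohomology of the symplectic form of the reduced phase space. \emph{Invent.
Math.} \textbf{69} 259--268.
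\item Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems.
\emph{Ann. Statist.} \textbf{1} 209--230.
\item Ganesh, A. J. and O'Connell, N. (2000). A large-deviation principle for
Dirichlet posteriors. \emph{Bernoulli} \textbf{6} 1021--1034.
\item Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit
algorithm for bounded support models. In \emph{Proc. 23rd Conference on Learning
Theory} 67--79.
\item James, L. F. (2003). Functionals of Dirichlet processes, the Markov Krein
identity and Beta-Gamma processes. arXiv:math/0310012.
\item Kerov, S. V. and Tsilevich, N. V. (2004). The Markov--Krein correspondence
in several dimensions. \emph{J. Math. Sci.} \textbf{121} 2345--2359.
\item Kiselman, C. O. (1978). The partial Legendre transformation for
plurisubharmonic functions. \emph{Invent. Math.} \textbf{49} 137--148.
\item Klimek, M. (1991). \emph{Pluripotential Theory}. Oxford Univ. Press.
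\item Lo, A. Y. and Weng, C. S. (1989). On a class of Bayesian nonparametric
estimates: II. Hazard rate estimates. \emph{Ann. Inst. Statist. Math.}
\textbf{41} 227--245.
\item Nazarov, F. (2012). The H\"ormander proof of the Bourgain--Milman theorem.
In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.
\textbf{2050} 335--343. Springer.
\item Orabona, F. and Jun, K.-S. (2024). Tight concentrations and confidence
sequences from the regret of universal portfolio. \emph{IEEE Trans. Inform.
Theory} \textbf{70} 436--455.
\item Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Ann.
Statist.} \textbf{18} 90--120.
\item Perrault, P. (2025). Sharper perturbed-Kullback--Leibler exponential tail
bounds for Beta and Dirichlet distributions. arXiv:2508.07991.
\item Regazzini, E., Guglielmi, A. and Di Nunno, G. (2002). Theory and numerical
analysis for exact distributions of functionals of a Dirichlet process.
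\emph{Ann. Statist.} \textbf{30} 1376--1411.
\item Ryu, J. J. and Wornell, G. W. (2024). Gambling-based confidence sequences
for bounded random vectors. In \emph{Proc. 41st International Conference on
Machine Learning}.
\item Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio
for testing composite hypotheses. \emph{Ann. Math. Statist.} \textbf{9} 60--62.
\item Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests:
leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
\end{list}

\end{document}
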